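# An exact formula for the value of a visibility-based surveillance-evasion game near the usable boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a pursuer who tries to keep an evader in sight around an obstacle in $\mathbb R^n$, with homogeneous and isotropic dynamics. Let $Z$ divide the segment between the players in the ratio of their speeds. We prove that the value of the game, truncated at the time the evader needs to reach the obstacle, equals the evader's travel time to the shadow cast from $Z$. This holds whenever the line of sight misses the closed convex hull of the obstacle, and also above any terrain of slope at most one. The slope bound is optimal in $\mathbb R^3$. A small-time version holds near a single tangency with an obstacle that is locally $C^1$, locally convex, or planar and Lipschitz. For these obstacles we determine which points of the interface between the usable and the non-usable boundary are points of continuity of the value. For $C^2$ obstacles with positive curvature along the line of sight, we replace the planar estimates of Esteve-Yagüe and Tsai by an asymptotic equality valid in every dimension.

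## 1 Introduction

An observer who must keep an adversarial target in view among obstacles faces a zero-sum differential game. The target, or *evader*, minimises the time to occlusion, and the observer, or *pursuer*, maximises it. In the terminology of Isaacs [8] this is a game of degree. Its value solves a Hamilton–Jacobi–Isaacs equation and is in general discontinuous. In particular, it attains its boundary condition only on a portion of the boundary, called the *usable part*.

Let the obstacle be a non-empty open set $\Omega\subset\mathbb R^n$, $n\ge2$. We write $K=\overline\Omega$, $\mathcal D=\mathbb R^n\setminus\Omega$ and $\rho=\operatorname{dist}(\cdot,K)$. The players move in $\mathcal D$ according to
$$
\dot E=\gamma_e a,\qquad \dot P=\gamma_p b,\qquad |a|,|b|\le1, \tag{1.1}
$$
with constants $\gamma_e,\gamma_p>0$. The target set and the set of positions with a clear line of sight are
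$$
\mathcal T=\{(E,P)\in\mathcal D^2:[E,P]\cap\Omega\ne\emptyset\},\qquad 
\mathcal G=\{(E,P):[E,P]\cap K=\emptyset\}.
$$
The game stops on $\partial\mathcal T$, and $V$ denotes its value.

We call $(E,P)$ a *tangent position* if $[E,P]$ meets $K$ at a single point $\mathbf x^*\ne E,P$. Put $d_E=|E-\mathbf x^*|$ and $d_P=|P-\mathbf x^*|$. The usable and non-usable parts correspond to $\gamma_ed_P>\gamma_pd_E$ and $\gamma_ed_P<\gamma_pd_E$ respectively. When equality holds, we speak of an *interface position*.

Esteve-Yagüe and Tsai [6] studied $V$ near interface positions in the plane. Their main theorem assumes that $\partial\Omega$ has positive Lipschitz curvature near $\mathbf x^*$, and gives
$$
c_1\,d^*\le V(E,P)\le c_2\big(\sqrt S+d^*\big),\qquad d^*=\Big(\frac{\gamma_p}{d_P}-\frac{\gamma_e}{d_E}\Big)_+ . \tag{1.2}
$$
Here $d_E$ and $d_P$ are measured to the players' visibility horizons, and $S$ is the distance between the two horizons. They identify the slope of the boundary profile when the curvature is locally constant and large enough. At a polygonal corner they show that the profile jumps and that a semi-permeable surface issues from the interface.

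The other explicit results that we know of are also planar. Bhattacharya and Hutchinson analysed optimal play near termination [3] and the game of kind around a corner [4]. Bhattacharya, Başar and Hovakimyan [2] constructed optimal trajectories near the usable part for a disc. Zou, Emadi and Bhattacharya [13] solved the corner problem for a pursuer who keeps the evader's whole reachable disc in view. General environments have been treated numerically [9, 12], and a greedy tracking algorithm for three dimensions is given in [1].

In this work we compute the value exactly, under geometric hypotheses that include both settings of [6]. We show that, as long as the game ends before the evader can reach the obstacle, the moving pursuer is worth exactly as much as a stationary observer at a certain point of the line of sight. The proof constructs strategies for both players. It does not use the dynamics of the horizons, and so needs neither curvature nor planarity.

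Section 2 states the results, and Section 3 contains the definitions. The formula is proved in Section 4. Sections 5 and 6 apply it to smooth and non-smooth obstacles, and Section 7 concludes. Appendix A shows that the restriction on the slope is necessary.

## 2 Main contributions

To a position $X=(E,P)$ we associate
$$
Z=\frac{\gamma_pE+\gamma_eP}{\gamma_e+\gamma_p},\qquad T=\frac{|E-P|}{\gamma_e+\gamma_p},\qquad u=\frac{E-P}{|E-P|}\quad(\text{if }E\neq P).
$$
Thus $E=Z+\gamma_eTu$ and $P=Z-\gamma_pTu$. A tangent position is an interface position exactly when $Z=\mathbf x^*$. We define the shadow cast from $Z$, and the evader's travel time to it, by
$$
\operatorname{Sh}(Z)=\{Z+\lambda(k-Z):k\in K,\ \lambda\ge1\},\qquad 
W(E,P)=\frac{\operatorname{dist}(E,\operatorname{Sh}(Z))}{\gamma_e}.
$$
For $E\ne P$ this is a one-dimensional minimisation (Lemma 1):
$$
W(E,P)=T\inf_{0<s\le\gamma_eT}\frac{\rho(Z+su)}{s}. \tag{2.1}
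$$

**Theorem 1.** *Let $(E,P)\in\mathcal G$, and assume one of the following:*

1. *$[E,P]$ does not meet the closed convex hull of $\Omega$, which is automatic if $\Omega$ is convex;*
2. *$\Omega=\{(x',x_n):x_n<f(x')\}$ for a $1$-Lipschitz function $f$.*

*Then*
$$
\min\Big\{V(E,P),\ \frac{\rho(E)}{\gamma_e}\Big\}=W(E,P).
$$
*In particular, $V=W$ as soon as either of them is smaller than $\rho(E)/\gamma_e$.*

The position need not be close to $\partial\mathcal T$. In the first case the obstacle may be irregular and disconnected.

**Remark 1.** Let $\Omega=B(0,R)$, let $\psi$ be the angle between $u$ and $-Z$, and put $\psi_0=\arcsin(R/|Z|)$. Projecting $E$ onto the cone with vertex $Z$ tangent to the ball gives, on $\mathcal G$,
$$
V=T\sin(\psi-\psi_0)\qquad\text{whenever}\quad \gamma_eT\cos(\psi-\psi_0)>\sqrt{|Z|^2-R^2}.
$$

The next result requires only local information about the obstacle. Quantities attached to a position $X_0$ carry the index $0$.

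**Assumption 1.** $X_0=(E_0,P_0)$ is a tangent position with contact point $\mathbf x^*$. In some ball centred at $\mathbf x^*$, and in suitable orthonormal coordinates, $\Omega$ coincides with one of the following:

- (a) the subgraph of a Lipschitz function, with $n=2$;
- (b) a convex set;
- (c) the subgraph of a $1$-Lipschitz function.

Case (a) covers every obstacle allowed in [6]. Case (c) covers every obstacle of class $C^1$.

**Theorem 2.** *Under Assumption 1, there are $t_0>0$ and a neighbourhood $U$ of $X_0$ such that*
$$
\min\{V,t_0\}=\min\{W,t_0\}\qquad\text{on }U\cap\mathcal G .
$$

In $\mathbb R^3$, Theorems 1 and 2 both become false if the Lipschitz constant $1$ is replaced by any larger number (Proposition 1 in Appendix A).

In the two planar settings of [6], small values of $V$ are represented implicitly as the first time at which the obstacle and the two reachable discs have a suitable common tangent [6, Propositions 2 and 3]. That tangent separates the discs, so it passes through $Z$. Theorem 2 therefore agrees with those representations and solves them explicitly.

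We turn to the improvement of (1.2). For $X\in\mathcal G$, let $\bar x$ be a point of $[E,P]$ closest to $K$, and set
$$
h=\rho(\bar x),\qquad \delta=(Z-\bar x)\cdot u .
$$
So $h$ is the clearance of the line of sight, and $\delta$ is positive on the non-usable side.

**Theorem 3.** *Let $X_0$ be an interface position. Assume that $\Omega$ is of class $C^2$ near $\mathbf x^*$, and that the normal curvature $\kappa^*$ of $\partial\Omega$ at $\mathbf x^*$ in the direction $u_0$ is positive. For $X\in\mathcal G$ near $X_0$, put $\kappa=D^2\rho(\bar x)[u,u]$. Then, as $X\to X_0$ in $\mathcal G$, we have $\kappa\to\kappa^*$ and*
$$
V(E,P)=(1+o(1))\;T\Big(\kappa\delta+\sqrt{\kappa^2\delta^2+2\kappa h}\Big).
$$
*If $\Omega$ is of class $C^{2,1}$ near $\mathbf x^*$, the term $o(1)$ is $O(|\delta|+\sqrt h)$.*

Curvatures are counted as positive for balls. Nothing is assumed in the other tangent directions, so saddle points are allowed. In the variables of [6], the result reads as follows.

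**Corollary 1.** *In Theorem 3, let $n=2$. Let $\mathbf x_E^-$ and $\mathbf x_P^+$ be the points near $\mathbf x^*$ where the tangents from $E$ and $P$ touch $\partial\Omega$. Put $d_E=|E-\mathbf x_E^-|$, $d_P=|P-\mathbf x_P^+|$ and*
$$
S=|\mathbf x_E^--\mathbf x_P^+|,\qquad D=\frac{\gamma_p}{d_P}-\frac{\gamma_e}{d_E},\qquad C^*=\frac{2d_E^3d_P^3}{d_E^3\gamma_p^2+d_P^3\gamma_e^2}.
$$
*Then, as $X\to X_0$ in $\mathcal G$,*
$$
V(E,P)=(1+o(1))\,\frac{\kappa^*}{2}\Big(C^*D+\sqrt{(C^*D)^2+4C^*S}\Big).
$$

**Remark 2 (Boundary profile).** For $D\ge0$, the value has the order $d^*+\sqrt S$ of the upper bound in (1.2). For $D<0$ it has the order $S/(|D|+\sqrt S)$, which neither bound in (1.2) captures. Letting $S\to0$ shows that the boundary profile has slope exactly $\kappa^*C^*$ with respect to $d^*$. The curvature need not be constant, large or Lipschitz.

Without smoothness, we can still describe all limits of the value. Limits are always taken within $\mathcal G$. We write $X_\delta=(E_0+\delta u_0,P_0+\delta u_0)$. If $X_0$ is an interface position and $\delta>0$ is small, then $X_\delta$ is a non-usable tangent position, with $d^*$ comparable to $\delta$.

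**Theorem 4.** *Let Assumption 1 hold, and let $t_0$ be as in the proof of Theorem 2.*

1. *If $Z_0\ne\mathbf x^*$, then $\min\{V,t_0\}\to\min\{W(X_0),t_0\}$ at $X_0$. This limit is zero exactly when $\gamma_ed_P>\gamma_pd_E$.*
2. *If $Z_0=\mathbf x^*$, the limit points of $\min\{V,t_0\}$ at $X_0$ form the interval $[0,\min\{W(X_0),t_0\}]$. In particular, $V\to0$ at $X_0$ if and only if*
$$
\liminf_{s\downarrow0}\frac{\rho(\mathbf x^*+su_0)}{s}=0. \tag{2.2}
$$
3. *If $Z_0=\mathbf x^*$ and $\rho(\mathbf x^*+su_0)\sim As^p$ as $s\downarrow0$, with $A>0$ and $p>1$, then*
$$
\lim_{X\to X_\delta}V(X)\sim\frac{p^p}{(p-1)^{p-1}}\,AT_0\,\delta^{p-1}\qquad\text{as }\delta\downarrow0 .
$$

Condition (2.2) holds for all $C^1$ obstacles. It involves only the evader's side of $\mathbf x^*$, so it can also hold at a corner. The obstacles $\{x_2<-|x_1|^p\}$ show that the boundary profile can have any positive exponent.

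For convex obstacles we also obtain the size of the jump.

**Corollary 2.** *Let $\Omega$ be convex, let $X_0$ be an interface position, and let $\operatorname{Tan}$ be the tangent cone of $K$ at $\mathbf x^*$. Put $J=T_0\operatorname{dist}(u_0,\operatorname{Tan})$, and assume $J<\rho(E_0)/\gamma_e$. Then $V$ is locally Lipschitz in $\mathcal G$ near $X_0$, its limit points at $X_0$ form the interval $[0,J]$, and*
$$
\lim_{\delta\downarrow0}\ \lim_{X\to X_\delta}V(X)=J .
$$

**Remark 3 (The barrier at a corner).** Let $\mathbf x^*$ be a vertex of a convex polygon. Suppose that the edge on the evader's side makes an angle $\vartheta<\pi/2$ with $u_0$ and is shorter than $d_E\cos\vartheta$. The projection of $E_0$ onto $\mathbf x^*+\operatorname{Tan}$ then lies outside $K$, so Corollary 2 applies with $J=T_0\sin\vartheta$. In this situation the value does not jump across the semi-permeable surface of [6, Theorem 3] near $X_0$, although its boundary profile does jump.

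## 3 Preliminaries

### 3.1 Game set-up

We use the conventions of [6]. A measurable control with values in the closed unit ball $\mathbb B$ is *admissible* if it keeps its player in $\mathcal D$. A *strategy* for the evader is a map $\alpha$ from admissible controls of the pursuer to admissible controls of the evader that is non-anticipating [5]. This means that $b_1=b_2$ a.e. on $(0,\tau)$ implies $\alpha[b_1]=\alpha[b_2]$ a.e. on $(0,\tau)$. The value is
$$
V(E,P)=\inf_\alpha\sup_b\ \inf\{t\ge0:(E(t),P(t))\in\partial\mathcal T\},
$$
where the boundary is taken relative to $\mathcal D^2$.

The open set $\mathcal G$ is disjoint from $\overline{\mathcal T}$. A game that starts in $\mathcal G$ therefore ends on first reaching $\overline{\mathcal T}$.

We put $c=\gamma_e\gamma_p/(\gamma_e+\gamma_p)$ and $z_\mu=(1-\mu)Z+\mu E$ for $0\le\mu\le1$. By (1.1),
$$
\dot Z=c(a+b),\qquad \dot z_\mu=(1-\mu)c(a+b)+\mu\gamma_ea. \tag{3.1}
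$$
Symbols without a time argument refer to the initial position.

### 3.2 The travel time to the shadow

For a closed set $F\subset\mathbb R^n$, define
$$
W_F(E,P)=\inf_{0<\mu\le1}\frac{\operatorname{dist}(z_\mu,F)}{\mu\gamma_e}.
$$
Directly from the definition,
$$
\operatorname{dist}([E,P],F)\le\gamma_eW_F\le\operatorname{dist}(E,F),\qquad W_{F\cup F'}=\min\{W_F,W_{F'}\}. \tag{3.2}
$$

**Lemma 1.** *We have $W=W_K$, and (2.1) holds. For $F\neq\emptyset$, the function $W_F$ is upper semicontinuous. On the set $\{Z\notin F\}$ it is locally Lipschitz, and the infimum is attained.*

*Proof.* The identity $|E-Z-(k-Z)/\mu|=|z_\mu-k|/\mu$ gives $W=W_K$. The substitution $s=\mu\gamma_eT$ gives (2.1). An infimum of continuous functions is upper semicontinuous.

Near a position with $Z\notin F$, the quotient tends to $+\infty$ uniformly as $\mu\to0$, while $W_F$ is bounded by (3.2). The infimum may thus be restricted to a fixed interval $[\mu_0,1]$ with $\mu_0>0$. There the quotients are continuous in $\mu$ and uniformly Lipschitz in $(E,P)$. ∎

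## 4 Optimal strategies and the value of the game

The point $Z$ is where the line of sight crosses the Apollonius sphere of the players [8]. By (3.1), the evader has more influence than the pursuer on every point of $(Z,E]$, and can steer any one of them. The pursuer could freeze $Z$ by playing $b=-a$, but $[Z,P]$ might then swing into the obstacle. We prevent this by projecting $-a$ onto a cone of safe directions.

### 4.1 The evader's strategy

The first strategy cancels the opponent's control and spends the remaining speed on a fixed direction, as in Pontryagin's direct method [11].

**Lemma 2.** *Let $(E,P)\in\mathcal D^2$, $\mu\in(0,1]$ and $k\in K$. Suppose that $t_1:=|z_\mu-k|/(\mu\gamma_e)<\rho(E)/\gamma_e$. Then the evader has a strategy that places the game in $\overline{\mathcal T}$ at time $t_1$. Consequently, for any obstacle, $V\le W$ at every position of $\mathcal G$ where $W<\rho(E)/\gamma_e$.*

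*Proof.* Write $k-z_\mu=\mu\gamma_et_1e$ with $|e|=1$. The evader plays
$$
a(t)=\frac{\mu\gamma_e\,e-(1-\mu)c\,b(t)}{\mu\gamma_e+(1-\mu)c}
$$
until time $t_1$, and then stops. This is a convex combination of $e$ and $-b(t)$, so it lies in $\mathbb B$. It is admissible because $\gamma_et_1<\rho(E)$.

By (3.1), $\dot z_\mu=\mu\gamma_ee$, and so $z_\mu(t_1)=k\in\overline\Omega$. Now $E(t_1)\notin K$, and $E$ has a positive weight in $z_\mu$. An arbitrarily small displacement of $E(t_1)$ within $\mathcal D$ therefore moves $z_\mu(t_1)$ into $\Omega$. Hence the position at time $t_1$ belongs to $\overline{\mathcal T}$.

For the last assertion, take $\mu$ and $k$ that attain $W$. ∎

### 4.2 The pursuer's strategy

Let $L=\{(v',v_n):v_n\ge|v'|\}$. Given a non-empty closed set $F$ and a segment $[E,P]$ disjoint from it, we consider two conditions:

- **(A)** there is a unit vector $m$ with $\min_{x\in[E,P]}x\cdot m>\sup_{y\in F}y\cdot m$;
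- **(B)** $F-L\subset F$.

**Lemma 3.** *Assume (A) or (B). There are a continuous map $\beta:\mathbb B\to\mathbb B$ and $\eta>0$ with the following property. For every measurable control $a$, the response $b(t)=\beta(a(t))$ gives*
$$
\operatorname{dist}([E(t),P(t)],F)\ge\eta\Big(1-\frac{t}{W_F(E,P)}\Big)\qquad\text{for }0\le t<W_F(E,P).
$$

*Proof. Step 1: The cone of safe directions.* Let $\mathcal C=\{v:v\cdot m\ge0\}$ in case (A), and $\mathcal C=L$ in case (B). The dual cone $\mathcal N=\{w:w\cdot v\ge0\text{ for all }v\in\mathcal C\}$ is $[0,\infty)m$ in the first case and $L$ in the second. In both cases $\mathcal N\subset\mathcal C$. We claim that
$$
\eta:=\operatorname{dist}([E,P]+\mathcal C,F)>0, \tag{4.1}
$$
$$
\operatorname{dist}(x+w,F)\ge\operatorname{dist}(x,F)\qquad\text{for }x\in[E,P],\ w\in\mathcal N. \tag{4.2}
$$
In case (A), (4.1) follows by taking scalar products with $m$. Also $(x-y)\cdot w\ge0$ for all $y\in F$, which gives (4.2). In case (B), $y-w\in F$ whenever $y\in F$ and $w\in L$. This gives (4.2), and then (4.1) because $\mathcal C=\mathcal N$.

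*Step 2: The response.* Let $b=\beta(a)$ be the point of $\mathcal C$ nearest to $-a$. Its variational characterisation is $(a+b)\cdot(v-b)\ge0$ for all $v\in\mathcal C$. Taking $v=0$ and $v=2b$ gives $(a+b)\cdot b=0$. It follows that
$$
b\in\mathcal C,\qquad a+b\in\mathcal N,\qquad |b|\le|a| .
$$
This is Moreau's decomposition [10]. Integrating and using (3.1), we obtain
$$
P(t)\in P+\mathcal C,\qquad Z(t)\in Z+\mathcal N .
$$

*Step 3: The two parts of the line of sight.* Since $\mathcal N\subset\mathcal C$, the segment $[Z(t),P(t)]$ lies in the convex set $[E,P]+\mathcal C$. Its distance from $F$ is thus at least $\eta$.

A point of $[Z(t),E(t)]$ has the form
$$
z_\mu(t)=z_\mu+(1-\mu)(Z(t)-Z)+\mu(E(t)-E),\qquad 0\le\mu\le1 .
$$
The second term lies in $\mathcal N$, and the third has norm at most $\mu\gamma_et$. Using (4.2) and $\mu\gamma_eW_F\le\operatorname{dist}(z_\mu,F)$, we find
$$
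\operatorname{dist}(z_\mu(t),F)\ge\operatorname{dist}(z_\mu,F)-\mu\gamma_et\ge\operatorname{dist}(z_\mu,F)\Big(1-\frac t{W_F}\Big).
$$
Since $\operatorname{dist}(z_\mu,F)\ge\eta$, the lemma follows. ∎

In the definition of $V$, it is the evader who knows the opponent's current control. The standard device of a short delay allows the pursuer to use $\beta$ nonetheless.

**Lemma 4.** *Let $\beta:\mathbb B\to\mathbb B$ be continuous, and let $t_1,\eta_1>0$. Suppose that, for every control $a$, the response $b=\beta(a)$ gives $\operatorname{dist}([E(t),P(t)],K)\ge\eta_1$ on $[0,t_1]$. Then $V(E,P)\ge t_1$.*

*Proof.* Fix a strategy $\alpha$ and $0<\sigma<\min\{t_1,\eta_1/\gamma_p\}$. Let $b_0\equiv0$, and define recursively
$$
b_{j+1}(t)=\beta\big(\alpha[b_j](t-\sigma)\big)\quad\text{for }\sigma<t<t_1,\qquad b_{j+1}(t)=0\quad\text{otherwise.}
$$
Let $\widehat P_j$ be the path of the undelayed response to $\alpha[b_j]$. The control $b_{j+1}$ produces the path $\widehat P_j((\min\{t,t_1\}-\sigma)_+)$, which avoids $K$. So every $b_j$ is admissible.

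By induction and non-anticipation, $b_{j+1}=b_j$ a.e. on $(0,(j+1)\sigma)$. For $j\sigma\ge t_1$ we therefore have $\alpha[b_{j+1}]=\alpha[b_j]$ a.e. on $(0,t_1)$. Under $b_{j+1}$, the pursuer stays within $\gamma_p\sigma<\eta_1$ of $\widehat P_j(t)$ for $t\le t_1$. Hence the play $(\alpha[b_{j+1}],b_{j+1})$ remains in $\mathcal G$ on $[0,t_1]$. ∎

*Proof of Theorem 1.* In the first case, strict separation of a compact convex set from a disjoint closed convex set gives (A) with $F=K$. In the second case, $K=\{x_n\le f(x')\}$ satisfies (B).

Lemmas 3 and 4 give $V\ge t_1$ for every $t_1<W$, so $V\ge W$. By (3.2), $W\le\rho(E)/\gamma_e$. If equality holds, the theorem follows. Otherwise Lemma 2 gives $V\le W$. ∎

### 4.3 Localisation

**Lemma 5.** *Under Assumption 1, there are a closed set $F$ and a unit vector $m$ such that:*

1. *$F$ coincides with $K$ near $\mathbf x^*$, and $F\cap[E_0,P_0]=\{\mathbf x^*\}$;*
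2. *every position near $X_0$ with $[E,P]\cap F=\emptyset$ satisfies (A) or (B);*
3. *for $x\in[E_0,P_0]$ and $\varepsilon>0$, we have $x+\varepsilon m\notin F$ and $\operatorname{dist}(x+\varepsilon m,F)\ge\operatorname{dist}(x,F)$.*

*Proof.* Take $\mathbf x^*=0$. Property 3 certainly holds if
$$
[E_0,P_0]\subset\{x\cdot m=0\}\qquad\text{and}\qquad F\subset\{x\cdot m\le0\}. \tag{4.3}
$$

*Case (a).* Let $Q$ be a closed coordinate rectangle centred at $0$ whose top and bottom sides do not meet the graph. Take it so small that, for all positions near $X_0$, the line through $E$ and $P$ meets $Q$ only within $[E,P]$. Put $F=K\cap Q$. Both $F$ and $F\setminus\{0\}$ are connected.

If $[E,P]$ misses $F$, so does the whole line. The compact connected set $F$ then lies strictly on one side of it, which is (A). In the same way, $F\setminus\{0\}$ lies on one side of the line through $E_0$ and $P_0$, which gives (4.3).

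*Case (b).* For small $r$, the set $F=K\cap\overline B(0,r)$ is compact and convex with non-empty interior. Strict separation gives (A). The segment $[E_0,P_0]$ misses the interior of $F$, so some hyperplane separates the two sets. This hyperplane contains $0$, which is not an endpoint of the segment, and hence contains the whole segment. This gives (4.3).

*Case (c).* Suppose that $K$ agrees with $\{x_n\le f(x')\}$ in $B(0,r)$. Then $(-L)\cap B(0,r)\subset K$, so $[E_0,P_0]$ meets the cone $-L$ only at $0$. Choose $r'\in(0,r)$ smaller than the distance from $[E_0,P_0]\setminus B(0,r)$ to $-L$, and put
$$
F=\big(K\cap\overline B(0,r')\big)-L .
$$
This set is closed and satisfies (B). It lies within distance $r'$ of $-L$, and
$$
K\cap\overline B(0,r')\subset F\subset\{x_n\le f(x')\}.
$$
These facts give property 1.

Take $m=e_n$. The inequality in property 3 follows from (B). If $x+\varepsilon e_n\in F$, then (B) makes $x$ an interior point of $F$. By property 1, this is impossible for $x\in[E_0,P_0]$. ∎

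*Proof of Theorem 2.* Take $F$ from Lemma 5, and an open ball $B$ centred at $\mathbf x^*$ in which $F$ and $K$ agree. The closed set $F'=(K\cup F)\setminus B$ misses $[E_0,P_0]$, and $K\cup F'=F\cup F'$.

Let $\gamma=\max\{\gamma_e,\gamma_p\}$. Choose $t_0>0$ and an open neighbourhood $U$ of $X_0$ on which property 2 of Lemma 5 holds and
$$
\operatorname{dist}([E,P],F')\ge2\gamma t_0,\qquad \rho(E)\ge2\gamma t_0 .
$$
On $U$, the segment $[E,P]$ misses $K$ if and only if it misses $F$. Moreover, (3.2) gives
$$
\min\{W,t_0\}=\min\{W_F,t_0\}\qquad\text{on }U. \tag{4.4}
$$

Let $X\in U\cap\mathcal G$ and $0<t_1<\min\{W_F,t_0\}$. On $[0,t_1]$, the response of Lemma 3 keeps the line of sight at distance at least $\eta(1-t_1/W_F)$ from $F$. Whatever the controls, its distance from $F'$ is at least $\gamma t_0$. Lemma 4 and (4.4) therefore give $V\ge\min\{W,t_0\}$. If $W<t_0$, Lemma 2 gives $V\le W$. ∎

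## 5 Boundary asymptotics for smooth obstacles

By Theorem 2 and (2.1), it remains to minimise $\varphi(s)/s$, where $\varphi(s)=\rho(Z+su)$. We do so by comparing $\varphi$ with a parabola.

We use the following facts about the signed distance $\tilde\rho$ to a $C^2$ boundary [7, Section 14.6]. It is of class $C^2$ near the boundary, where its gradient is the outer normal at the nearest boundary point. At a boundary point, its second derivative in a unit tangent direction is the normal curvature. If the boundary is $C^{2,1}$, then the normal and the nearest-point map are $C^{1,1}$, so $D^2\tilde\rho$ is Lipschitz.

*Proof of Theorem 3. Step 1: Comparison with a parabola.* Fix a small $r>0$ such that
$$
\tfrac34\kappa^*\le D^2\tilde\rho(x)[v,v]\le\tfrac54\kappa^*\qquad\text{for }|x-\mathbf x^*|\le2r,\ |v-u_0|\le r .
$$
Let $\omega$ be a non-decreasing modulus of continuity of $D^2\tilde\rho$ on $\overline B(\mathbf x^*,2r)$.

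Since $\mathbf x^*$ is the only contact point, $\bar x\to\mathbf x^*$ as $X\to X_0$. Hence $h\to0$, $\delta\to0$ and $\kappa\to\kappa^*$. For the same reason, $\varphi(s)/s$ is bounded below by a positive constant on $[r,\gamma_eT]$, uniformly for $X$ near $X_0$.

The point $\bar x=Z-\delta u$ is an interior minimum, so $\varphi(-\delta)=h$, $\varphi'(-\delta)=0$ and $\varphi''(-\delta)=\kappa$. Put $q(s)=h+\frac\kappa2(s+\delta)^2$. For $0\le s\le r$, Taylor's formula gives
$$
\tfrac12q(s)\le\varphi(s)\le2q(s),\qquad |\varphi(s)-q(s)|\le\frac{\omega(|s+\delta|)}{\kappa}\,q(s). \tag{5.1}
$$

*Step 2: Minimisation.* Let $s_*=\sqrt{\delta^2+2h/\kappa}$, so that $|\delta|<s_*$ and $s_*\to0$. We have
$$
\frac{q(s)}s=\kappa\Big(\delta+\frac s2+\frac{s_*^2}{2s}\Big). \tag{5.2}
$$
The minimum of (5.2) over $s>0$ is attained at $s_*$, and equals $M=\kappa(\delta+s_*)\le2\kappa s_*$.

Let $\hat s$ minimise $\varphi(s)/s$ on $(0,\gamma_eT]$. By (5.1), $\varphi(\hat s)/\hat s\le2M\to0$, so $\hat s<r$. Using (5.1) again, $q(\hat s)/\hat s\le4M\le8\kappa s_*$. By (5.2), this forces $\hat s\le18s_*$. The second inequality in (5.1), applied at $s_*$ and at $\hat s$, now yields
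$$
\Big|\frac{W}{TM}-1\Big|\le\frac{\omega(19s_*)}{\kappa}.
$$

In particular $W\to0$. Assumption 1(c) holds, so Theorem 2 gives $V=W$ near $X_0$. Since $M=\kappa\delta+\sqrt{\kappa^2\delta^2+2\kappa h}$, the expansion follows. In the $C^{2,1}$ case, $\omega(19s_*)=O(|\delta|+\sqrt h)$. ∎

*Proof of Corollary 1.* Place the origin at the point of $K$ nearest to $\bar x$, with axes $u$ and $\nabla\rho(\bar x)$. Near the origin, $\partial\Omega$ is the graph of a function $-g$ with $g(0)=g'(0)=0$. Moreover, $g''(\xi)\to\kappa^*$ as $\xi\to0$ and $X\to X_0$. The players are at the points $(\ell,h)$, with $\ell=\delta+\gamma_eT$ for the evader and $\ell=\delta-\gamma_pT$ for the pursuer.

The tangent at abscissa $\xi$ passes through $(\ell,h)$ if and only if
$$
h+g(\xi)+g'(\xi)(\ell-\xi)=0 .
$$
The left-hand side equals $h$ at $\xi=0$, and its derivative is $g''(\xi)(\ell-\xi)$. Its unique small root therefore satisfies $\xi\sim-h/(\kappa^*\ell)$. It follows that
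$$
d_E=\gamma_eT+\delta+O(h),\qquad d_P=\gamma_pT-\delta+O(h),\qquad S\sim\frac{h}{\kappa cT}.
$$
Hence $D=(1+o(1))\,\delta/(cT^2)+O(h)$ and $C^*\sim2cT^3$, which give
$$
\frac{C^*D}{2T}=\delta+o(s_*),\qquad \frac{C^*S}{T^2}\sim\frac{2h}\kappa .
$$

For $y>0$, the function $\Phi(x,y)=x+\sqrt{x^2+y}$ satisfies
$$
\partial_x\log\Phi=(x^2+y)^{-1/2},\qquad 0\le y\,\partial_y\log\Phi\le1 .
$$
Therefore $\Phi\big(C^*D/(2T),\,C^*S/T^2\big)\sim\Phi(\delta,2h/\kappa)$. Theorem 3 states that $V\sim\kappa^*T\,\Phi(\delta,2h/\kappa)$, and the corollary follows. ∎

## 6 Boundary behaviour without smoothness

*Proof of Theorem 4.* By Theorem 2, it suffices to study $\min\{W,t_0\}$.

*Step 1: Away from the interface.* If $Z_0\ne\mathbf x^*$, then $Z_0\notin K$. By Lemma 1, $W$ is continuous at $X_0$ and the infimum is attained there. Thus $W(X_0)=0$ exactly when $\mathbf x^*\in(Z_0,E_0)$. This means $d_E<\gamma_eT_0$, or equivalently $\gamma_ed_P>\gamma_pd_E$.

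*Step 2: At the interface.* By upper semicontinuity, no limit point exceeds $\min\{W(X_0),t_0\}$. For the converse, take $F$ and $m$ from Lemma 5 and consider
$$
Y_{\varepsilon,\sigma}=(E_0-\sigma u_0+\varepsilon m,\ P_0+\varepsilon m),\qquad 0\le\sigma\le\sqrt\varepsilon .
$$
For small $\varepsilon>0$, these positions lie in $U$ and their segments lie in $[E_0,P_0]+\varepsilon m$. The segments thus miss $F$, and the positions belong to $\mathcal G$.

For $\sigma=0$, property 3 of Lemma 5 gives $W_F(Y_{\varepsilon,0})\ge W_F(X_0)$. For $\sigma=\sqrt\varepsilon$, we have $\mathbf x^*+\varepsilon m=Z+su$ with $s=\gamma_p\sqrt\varepsilon/(\gamma_e+\gamma_p)$. Hence
$$
W_F(Y_{\varepsilon,\sqrt\varepsilon})\le T\varepsilon/s\to0 .
$$
The function $W_F(Y_{\varepsilon,\sigma})$ is continuous in $\sigma$, so it takes all intermediate values. Together with (4.4), this identifies the set of limit points.

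Finally, $\rho(\mathbf x^*+su_0)/s$ is continuous and positive on $(0,\gamma_eT_0]$. By (2.1), $W(X_0)=0$ is therefore equivalent to (2.2).

*Step 3: The power law.* By (2.1),
$$
W(X_\delta)=T_0\inf_{0<s\le\gamma_eT_0}\frac{\rho(\mathbf x^*+(\delta+s)u_0)}{s}. \tag{6.1}
$$
Given $\varepsilon\in(0,1)$, choose a small $r$ such that the numerator lies between $(1-\varepsilon)A(\delta+s)^p$ and $(1+\varepsilon)A(\delta+s)^p$ whenever $\delta,s\le r$. For $s\ge r$, the quotient stays above a positive constant as $\delta\downarrow0$.

The function $(\delta+s)^p/s$ attains its minimum $p^p(p-1)^{1-p}\delta^{p-1}$ at $s=\delta/(p-1)$. This gives the stated asymptotics for $W(X_\delta)$. For small $\delta>0$, we have $X_\delta\in U$ and $W(X_\delta)<t_0$, and $W$ is continuous at $X_\delta$. Hence $\lim_{X\to X_\delta}V(X)=W(X_\delta)$. ∎

*Proof of Corollary 2.* We have
$$
\frac{\rho(\mathbf x^*+su_0)}s=\operatorname{dist}\Big(u_0,\frac{K-\mathbf x^*}s\Big).
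$$
By convexity, the sets on the right increase as $s\downarrow0$, and their union is dense in $\operatorname{Tan}$. So the quotient decreases to $J/T_0$, and $W(X_0)=J$.

By upper semicontinuity, $W<\rho(E)/\gamma_e$ near $X_0$. Theorem 1 then gives $V=W$ in $\mathcal G$ near $X_0$, and Lemma 1 gives the Lipschitz property.

Separation, as in case (b) of Lemma 5, gives (4.3) with $F=K$. Step 2 above therefore applies without truncation, and the limit points form $[0,J]$.

Finally, the numerator in (6.1) is at least $(\delta+s)J/T_0$, so $W(X_\delta)\ge J$. Upper semicontinuity yields $W(X_\delta)\to J$. Since $W$ is continuous at $X_\delta$ for small $\delta>0$, the last assertion follows. ∎

## 7 Summary and conclusion

Under the hypotheses of Theorems 1 and 2, the truncated value is the travel time to the shadow cast from one explicit point. It can be evaluated by a scalar minimisation, without discretising an equation in $2n$ variables. The formula gives the leading term of the value near a smooth, positively curved tangency, a necessary and sufficient condition for continuity at the interface, and the size of the jump in the convex setting of Corollary 2.

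When $W=\rho(E)/\gamma_e$, Theorem 1 gives only a lower bound for $V$. The evader may then profit from moving along the obstacle, and we do not determine the value. The strategies also rely on the dynamics (1.1) and on there being one player on each side. Variable speeds and teams of players are not treated here.

## Appendix A. Optimality of the slope condition

**Proposition 1.** *For every $\Lambda>1$, there are a subgraph $\Omega\subset\mathbb R^3$ of a $\Lambda$-Lipschitz function, an interface position $X_0$, and a sequence in $\mathcal G$ converging to $X_0$ along which $V<W$ and $W\to0$.*

*Proof. Step 1: A pass with steep sides.* Choose $\theta\in(\pi/4,\pi/2)$ with $\tan\theta<\Lambda$. Put $\nu_1=(0,-\sin\theta,\cos\theta)$ and $\nu_2=(0,\sin\theta,\cos\theta)$, so that $\nu_1\cdot\nu_2<0$. Define
$$
\phi_i(x)=x\cdot\nu_i+\min\{x_1^2,r^2\},\qquad \Omega_i=\{\phi_i<0\},\qquad \Omega=\Omega_1\cup\Omega_2 .
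$$
Then $\Omega$ is the subgraph of $|x_2|\tan\theta-\min\{x_1^2,r^2\}/\cos\theta$, which is $\Lambda$-Lipschitz for small $r>0$. The position $X_0=(\gamma_ee_1,-\gamma_pe_1)$ is an interface position with $\mathbf x^*=0$.

For small $\varepsilon>0$, consider the line
$$
\{x:\ x\cdot\nu_1=\varepsilon^2,\ \ x\cdot\nu_2=\varepsilon^2+2\varepsilon x_1\}.
$$
Let $Y_\varepsilon$ be the position on this line with $T=1$, $Z\cdot e_1=0$ and $u\cdot e_1>0$. Then $Y_\varepsilon\to X_0$. Where $|x_1|\le r$, on the segment we have
$$
\phi_1=x_1^2+\varepsilon^2,\qquad \phi_2=(x_1+\varepsilon)^2 .
$$
The rest of the segment stays away from $K$.

Since $|\nabla\phi_i(0)|=1$, we have $\operatorname{dist}(x,\Omega_i)=(1+o(1))\phi_i(x)$ as $x\to0$ outside $\Omega_i$. Minimising as in Step 3 of Section 6 gives
$$
W_{\overline\Omega_1}(Y_\varepsilon)\sim2\varepsilon,\qquad W_{\overline\Omega_2}(Y_\varepsilon)\sim4\varepsilon .
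$$
Thus $w:=W(Y_\varepsilon)\sim2\varepsilon$ is attained at some $\mu$ and some $k\in\partial\Omega_1$. We have $z_\mu=k+\mu\gamma_ew\,\nu$, where $\nu$ is the outer normal to $\Omega_1$ at $k$. As $\varepsilon\to0$, we have $\mu\to0$, $k\to0$ and $\nu\to\nu_1$.

The segment touches $\partial\Omega_2$ at a point $y=(1-\lambda)Z+\lambda P$ with $y_1=-\varepsilon$ and $\lambda\in(0,1)$. Fix $\varepsilon$ so small that $\mu<1$, $\gamma_ew<\rho(E)$ and $\nabla\phi_2(y)\cdot\nu<0$. Then fix $\tau\in(0,w)$ so small that
$$
y+\lambda\gamma_p\tau\nu\in\Omega,\qquad c\tau<R:=\mu\gamma_e(w-\tau).
$$

*Step 2: A faster escape.* Let the evader play $a=-\nu$ on $[0,\tau]$. Put $v=\int_0^\tau(b-\nu)\,dt$ and $c'=(1-\mu)c$. By (3.1),
$$
y(\tau)=y+\lambda\gamma_p\tau\nu+\big((1-\lambda)c+\lambda\gamma_p\big)v,\qquad z_\mu(\tau)-k=R\nu+c'v .
$$
There is $\eta>0$ such that, if $|v|\le\eta$, the point $y(\tau)$ of the line of sight lies in a fixed compact subset of $\Omega$.

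Suppose instead that $|v|>\eta$. From $|v+\tau\nu|\le\tau$ we get $2v\cdot\nu\le-|v|^2/\tau$. Hence
$$
|z_\mu(\tau)-k|^2\le R^2-c'\Big(\frac R\tau-c'\Big)|v|^2\le R_1^2
$$
for some $R_1\in(0,R)$ independent of $b$.

Now start from $X\in\mathcal G$ close to $Y_\varepsilon$. Such positions exist, as one sees by translating $Y_\varepsilon$ upwards. The points $y(\tau)$ and $z_\mu(\tau)$ change by at most $|X-Y_\varepsilon|$. In the first case the game is over by time $\tau$. In the second, the evader continues from time $\tau$ with the strategy of Lemma 2. Therefore
$$
\limsup_{X\to Y_\varepsilon}V(X)\le\tau+\frac{R_1}{\mu\gamma_e}<w=\lim_{X\to Y_\varepsilon}W(X),
$$
where the last equality follows from Lemma 1. Letting $\varepsilon\to0$ gives the required sequence. ∎
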